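# What the K-CDFs See: Rigidity and Uniform Stability of the Angular Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The K-CDFs clustering procedure uses the data only through one matrix, whose $(i,j)$-element is the average angle that observations $i$ and $j$ subtend at the other observations. We ask what this averaging loses. On a line, only the order of the observations survives. For all other data, the matrix determines the observations up to similarity, and the same dichotomy holds for atomless distributions with no moment condition. Our main result shows that the averaged angles control the individual angles through a Hölder inequality whose constant does not depend on the sample size, the dimension or the distribution. We obtain the exponent $1/12$ and show that no exponent above $1/2$ is possible. For data without thin triangles, the distances themselves are recovered with a Lipschitz bound. The proofs rest on an inequality for two triangles and an inequality for two tetrahedra.

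**Keywords:** Angular distance; K-CDFs; projection averaging; rigidity; Blum–Kiefer–Rosenblatt coefficient

## 1 Introduction

Many clustering methods first reduce the observations to a matrix of pairwise dissimilarities. Whatever is lost at that step is unavailable to the rest of the algorithm. For K-means, the matrix consists of squared Euclidean distances, and it determines the data up to a rigid motion. Rank-based methods deliberately discard much more, and gain robustness in return.

The K-CDFs of Liu et al. (2023) average a rank-based criterion over all one-dimensional projections. Their Lloyd-type and spectral algorithms operate on a matrix of averaged angles, which is the angular distance of Kim et al. (2020) computed from the data's own distribution. Both papers emphasize that this construction needs no moment condition. To our knowledge, the information that it retains has not been studied.

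The answer is not evident from the definition. Each projection contributes only ranks, and the matrix replaces about $n^3/2$ angles by about $n^2/2$ sums, within which changes could cancel. In this paper, we show that such cancellation is always limited, however heavy-tailed, nearly collinear or widely separated the data may be.

Our contributions are the following.

(a) We determine exactly when two samples, or two random vectors, have the same angular kernel. This also identifies when the projection-averaged Blum–Kiefer–Rosenblatt correlation equals one.

(b) We prove that the kernel controls the individual angles in mean square, with a universal Hölder modulus. The corresponding statement is false for general metric data.

(c) When the data have no thin triangles, we prove a Lipschitz bound for recovering the distances, free of the sample size and the dimension.

Section 2 treats exact rigidity and Section 3 treats stability. Section 4 gives two examples that limit possible improvements, and Section 5 discusses what remains open. The proofs are collected in the Supplementary material at the end.

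## 2 Rigidity of the angular kernel

Let $\angle(v,w)\in[0,\pi]$ be the angle between two nonzero vectors. For a configuration $\mathbf x=(x_1,\ldots,x_n)$ of distinct points in $\mathbb R^p$, with $n\ge3$, define

$$
a_k^{ij}(\mathbf x)=\angle(x_i-x_k,\,x_j-x_k),\qquad
\mathbf K(\mathbf x)_{ij}=\frac1n\sum_{k\ne i,j}a_k^{ij}(\mathbf x)\quad(i\neq j),
$$

and $\mathbf K(\mathbf x)_{ii}=0$. This is the matrix $\mathbf K_P$ of Liu et al. (2023). Their formula leaves the terms $k\in\{i,j\}$ undefined, and giving these terms fixed values would not affect our results.

For an atomless random vector $X$, the population version is

$$
\rho_X(x,x')=E\,\angle(x-X,\,x'-X).
$$

We compare $\mathbf x$ with a second configuration $\mathbf y$ of $n$ distinct points in $\mathbb R^q$. Likewise, we compare jointly distributed atomless vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and write $Z_i=(X_i,Y_i)$ for independent copies of $(X,Y)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

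### 2.1 Univariate data

Suppose that $p=1$. Let $R_i$ be the rank of $x_i$ and $F$ the CDF of $X$. Every angle is $0$ or $\pi$, so

$$
\mathbf K(\mathbf x)_{ij}=\frac{\pi}{n}\big(|R_i-R_j|-1\big)\quad(i\ne j),\qquad
\rho_X(x,x')=\pi|F(x)-F(x')|. \tag{1}
$$

This has a strong effect on clustering. The univariate K-CDFs minimize

$$
L(V_1,\ldots,V_K)=\frac1n\sum_{k=1}^K\sum_{i\in V_k}\int[I(x_i\le x)-\widehat F_k(x)]^2\,d\widehat F(x)
$$

over partitions into $K$ nonempty sets. Here $\widehat F_k$ and $\widehat F$ are the empirical CDFs of the $k$-th cluster and of the whole sample.

**Proposition 1.** *For distinct univariate observations, the minimizers of $L$ are exactly the partitions into blocks of consecutive ranks whose sizes differ by at most one.*

Thus no gap in univariate data, however wide, affects the optimal partition.

### 2.2 Multivariate data

We first compare two labelled triangles with distinct, possibly collinear, vertices. Let their angles be $\alpha_i$ and $\beta_i$, $i=1,2,3$. Let $r_i$ be the length of the side opposite vertex $i$ in the first triangle divided by the corresponding length in the second. Put

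$$
g_i=\alpha_i-\beta_i,\qquad \gamma=\max_i|g_i|,\qquad s=\min_i\max(\alpha_i,\beta_i),\qquad e=\min(s,\gamma).
$$

The quantity $e$ is small when the triangles have nearly equal angles, or when both have a small angle at the same vertex.

**Lemma 1.** *Let $r_{\max}$ and $r_{\min}$ be the largest and smallest $r_i$. Then*

**(i)** $\displaystyle\sum_{i=1}^3 g_ir_i\ \ge\ \frac{s\gamma e}{64\pi}\,r_{\max}$;

**(ii)** *for every $t>0$,*

$$
J_t:=\sum_{i=1}^3 g_i\frac{r_i}{r_i+t}\ \ge\ \frac{s\gamma e}{64\pi}\,\chi_t,
\qquad\text{where }\ \chi_t=\frac{r_{\max}}{r_{\max}+t}\cdot\frac{t}{r_{\min}+t}.
$$

The factor $r_i/(r_i+t)$ depends on one side only. Averaging $J_t$ over triples therefore produces an expression in the angular kernels. The factor is also bounded, so this average requires no moments.

**Theorem 1.** **(i)** *We have $\mathbf K(\mathbf x)=\mathbf K(\mathbf y)$ if and only if at least one of the following holds:*

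- *there is $t>0$ with $\|x_i-x_j\|=t\|y_i-y_j\|$ for all $i,j$;*
- *both configurations are collinear and have the same order, up to reversal.*

**(ii)** *We have $\rho_X(X_1,X_2)=\rho_Y(Y_1,Y_2)$ almost surely if and only if at least one of the following holds:*

- *$Y=S(X)$ almost surely, for a similarity $S$ between the affine hulls of the supports;*
- *$X$ and $Y$ are supported on lines, which can be oriented so that their CDFs satisfy $F(X)=G(Y)$ almost surely.*

In particular, a single observation off the line makes all the gaps along the line identifiable up to a common scale.

Theorem 1 also applies to a dependence measure. Let $\lambda$ denote the uniform probability measure on a unit sphere, and let $F_a$ and $G_b$ be the CDFs of $a^TX$ and $b^TY$. The projection-averaged Blum–Kiefer–Rosenblatt coefficient (see Kim et al., 2020, Section 7) is

$$
B(X,Y)=\int \operatorname{cov}^2\{I(a^TX\le u),\,I(b^TY\le v)\}\,dF_a(u)\,dG_b(v)\,d\lambda(a)\,d\lambda(b).
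$$

**Corollary 1.** *For atomless $X$ and $Y$, the correlation $B(X,Y)/\{B(X,X)B(Y,Y)\}^{1/2}$ equals one exactly in the two cases of Theorem 1(ii).*

## 3 Stability of the angular kernel

Distances cannot be recovered uniformly over all data sets, because the kernel barely changes when an already tiny cluster is shrunk further. We show that angles can be.

### 3.1 A universal bound for the angles

Write $g_k^{ij}=a_k^{ij}(\mathbf x)-a_k^{ij}(\mathbf y)$. For a triple $T$ of indices, let $\gamma(T)$, $s(T)$, $e(T)$ and $J_t(T)$ be the quantities of Section 2.2.

Lemma 1 says little when both triangles are thin at the same vertex. This is common in clustering, where two points of one cluster are seen from a distant point. To handle such triples, we compare four points at a time. Define

$$
m_i^{jk}=\min\big(|g_j^{ik}|,\,|g_k^{ij}|\big).
$$

**Lemma 2.** *For two Euclidean configurations of four distinct points, let*

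$$
\eta=\max_Te(T),\qquad \Gamma=\max_T\gamma(T),\qquad \mu=\max\min\big(m_i^{jk},m_i^{jl}\big),
$$

*where the last maximum is over permutations $(i,j,k,l)$ of $(1,2,3,4)$. Then*

$$
Q:=\sum_{i<j}g_k^{ij}g_l^{ij}\ \ge\ \mu^2-C\eta\Gamma,
$$

*where $\{k,l\}$ is the complement of $\{i,j\}$ in each term.*

Lemma 1 shows that $\eta$ is usually small when the kernels are close. The mean of $Q$ is a multiple of the mean squared difference of the kernels, so Lemma 2 then controls $\mu$. This leads to our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following properties.*

**(i)** *For all jointly distributed atomless $X\in\mathbb R^p$ and $Y\in\mathbb R^q$,*

$$
E\big[\angle(X_1-X_3,X_2-X_3)-\angle(Y_1-Y_3,Y_2-Y_3)\big]^2
\le C\,\big\{E|\rho_X(X_1,X_2)-\rho_Y(Y_1,Y_2)|\big\}^{1/12}.
$$

**(ii)** *For all configurations $\mathbf x$ and $\mathbf y$ of $n$ distinct points,*

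$$
D_n:=\frac1{n^3}\sum_{i,j,k\ \mathrm{distinct}}\big(g_k^{ij}\big)^2\le C\varepsilon_n^{1/12},
\qquad\text{where }\ \varepsilon_n=\frac1{n^2}\sum_{i,j}\big|\mathbf K(\mathbf x)_{ij}-\mathbf K(\mathbf y)_{ij}\big|.
$$

Conversely, $\varepsilon_n\le D_n^{1/2}$ by the Cauchy–Schwarz inequality. Hence two kernels are close if and only if most corresponding triangles have nearly the same angles, uniformly over all data sets.

Liu et al. (2023) also use weighted kernels $\mathbf K^w(\mathbf x)_{ij}=\sum_{k\ne i,j}w_ka_k^{ij}(\mathbf x)$, where $w$ is a probability vector. Jensen's inequality and Theorem 2 give

$$
n^{-2}\|\mathbf K^w(\mathbf x)-\mathbf K^w(\mathbf y)\|_F^2\le C\,\big(n\max_kw_k\big)\,\varepsilon_n^{1/12}.
$$

Thus the unweighted matrix stably determines all these matrices. This includes the kernel recomputed within any cluster that holds a fixed fraction of the data.

### 3.2 A Lipschitz bound for the distances

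When one of the configurations has no thin triangles, a stronger conclusion holds.

**Theorem 3.** *Suppose that every angle $a_k^{ij}(\mathbf x)$ is at least $\theta>0$. For every configuration $\mathbf y$, there is $t>0$ such that*

$$
\Bigg\{\sum_{i\ne j}\bigg(\frac{\|x_i-x_j\|-t\|y_i-y_j\|}{\|x_i-x_j\|+t\|y_i-y_j\|}\bigg)^2\Bigg\}^{1/2}
\le C\theta^{-4}\,\|\mathbf K(\mathbf x)-\mathbf K(\mathbf y)\|_F .
$$

The condition is natural in high dimensions. For a standard normal sample with $\log n=o(p)$, all pairwise distances are asymptotically equal, so any fixed $\theta<\pi/3$ is admissible with probability tending to one.

### 3.3 Related works

The closest earlier result comes from geometry. Rivin (1994) proved that a piecewise Euclidean metric on a closed connected triangulated surface is determined, up to scale, by the sum of the two angles opposite each edge. Behind this theorem is a convex function of the logarithmic side lengths of a triangle whose gradient is the vector of angles; see Cohn et al. (2001), Luo (2011) and Bobenko et al. (2015). In our notation, its convexity gives

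$$
\sum_i g_i\log r_i\ge0. \tag{2}
$$

The idea of summing a one-triangle inequality over a complex is taken from this literature. That argument does not need a surface, so Theorem 1(i) can also be obtained from it.

Lemma 1 strengthens (2). Indeed, $\sum_ig_i\log r_i=\int_0^\infty J_t\,dt/t$, and the lemma shows that the integrand is nonnegative at every $t$. Averaging (2) directly over a population would require a logarithmic moment, which Theorem 1(ii) avoids. Theorem 2 needs more than any argument that treats the triangles separately: Example 2 shows that Rivin's theorem itself has no such uniform version.

Two statistical results are also related. Diaconis and Graham (1977) bounded the number of discordant pairs of two rankings by the total displacement of the ranks. Theorem 2 is a multivariate statement of this type, with angles in place of pairwise comparisons. Székely et al. (2007) showed that distance correlation equal to one forces a similarity, assuming finite first moments. Corollary 1 is the counterpart for a coefficient built from ranks of projections, and it needs no moments.

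## 4 Examples

**Example 1.** *The exponent in Theorem 2 cannot exceed $1/2$, even in the plane.*

Let $u=(1,0)^T$. Take triangles $(p_1,p_2,p_3)$ and $(q_1,q_2,q_3)$ whose cyclically oriented sides have polar angles $(0^\circ,120^\circ,-120^\circ)$ and $(15^\circ,135^\circ,-135^\circ)$, respectively. Both exist, because consecutive directions are less than $180^\circ$ apart. The angle between $u$ and each oriented side is larger by exactly $\pi/12$ in the second triangle. For $n=3m\ge6$, set

$$
x_{l,j}=lu+\delta p_j,\qquad y_{l,j}=lu+\delta q_j,\qquad l=1,\ldots,m,\quad j=1,2,3,
$$

and let $\delta\to0$.

For a triple meeting three groups, all angle differences vanish in the limit. For a triple with exactly two points in one group, the differences tend to $\pm\pi/12$ at these points and to zero at the third. Therefore

$$
\lim_{\delta\to0} D_n\ge \frac{4n(n-3)}{n^3}\Big(\frac{\pi}{12}\Big)^2\ge \frac cn .
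$$

Now take $i$ and $i'$ in different groups. The cyclic predecessor and successor of $i$ make opposite limiting contributions to $\sum_kg_k^{ii'}$, and so do those of $i'$. Only the $2n$ within-group entries of $\mathbf K(\mathbf x)-\mathbf K(\mathbf y)$ can have nonzero limits, each at most $\pi/n$ in absolute value. Hence $\lim_{\delta\to0}\varepsilon_n\le2\pi/n^2$. Letting $n\to\infty$ proves the claim.

**Example 2.** *Theorem 2 fails for general metric data, with any modulus of continuity.*

In a metric space, define the angles of each triple by the law of cosines. For large $\ell$, consider the four-point metric

$$
d_{12}=a,\qquad d_{34}=b,\qquad d_{14}=d_{23}=\ell,\qquad d_{13}=d_{24}=\ell+1,
$$

first with $(a,b)=(2,\sqrt2)$ and then with $(a,b)=(\sqrt2,2)$. As $\ell\to\infty$, the angles of a triangle with sides $(a,\ell,\ell+1)$ tend to $0$ and $\pi/2\mp\arcsin(1/a)$.

Each long edge belongs to one triangle with short side $a$ and one with short side $b$. The sums of opposite angles therefore have the same limits for the two metrics. Yet eight of the twelve individual angles differ by $\pi/12$ in the limit. These metrics are also piecewise Euclidean metrics on the boundary of a tetrahedron, so the example lies within the setting of Rivin's theorem.

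## 5 Discussion

The angular kernel behaves like a rank statistic on a line, and it is a complete similarity invariant elsewhere. Theorem 2 covers both regimes and the transition between them: in every case, the kernel carries the same information as the full array of angles, with a uniform modulus.

We have not determined the best exponent. Theorem 2 and Example 1 place it between $1/12$ and $1/2$, and we do not expect $1/12$ to be optimal. We have also excluded ties, for which the angles require an additional convention.

## Supplementary material

### Proof of Proposition 1

Let $n_k=\#V_k$. Expressing each within-cluster sum of squares through pairwise differences gives

$$
L=\frac1{n^2}\sum_{k=1}^K\frac1{n_k}\sum_{i<j,\ i,j\in V_k}|R_i-R_j|\ \ge\ \frac1{6n^2}\sum_{k=1}^K(n_k^2-1).
$$

Equality holds exactly when every cluster consists of consecutive ranks. The right side is minimal exactly when the sizes differ by at most one. ∎

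### Proof of Lemma 1

**(i)** By continuity, we may assume that neither triangle is collinear. By homogeneity and the law of sines, we may take $r_i=\sin\alpha_i/\sin\beta_i$. Since $\sum_ig_i=0$,

$$
A:=\sum_ig_ir_i=\sum_ig_i(r_i-1)=\sum_if(\alpha_i,\beta_i),\qquad
f(x,y)=\frac{(x-y)(\sin x-\sin y)}{\sin y}.
$$

Note also that, among any two of the numbers $|g_i|$, one is at least $\gamma/2$.

*Case 1: $t_i:=\pi-\alpha_i-\beta_i\ge0$ for all $i$.* Then

$$
f(\alpha_i,\beta_i)=\frac{2g_i\sin(g_i/2)\sin(t_i/2)}{\sin\beta_i}\ge\frac{2g_i^2t_i}{\pi^2}\ge 0 .
$$

Label the vertices so that $t_1\ge t_2\ge t_3$. As $t_2+t_3=\alpha_1+\beta_1\ge s$, both $t_1$ and $t_2$ are at least $s/2$. Thus $A\ge s\gamma^2/(4\pi^2)$, which suffices if $r_{\max}\le2$.

Suppose instead that $r_k=r_{\max}>2$. Since $\alpha_k+\beta_k\le\pi$, we have $\alpha_k>\beta_k$. Since $\sin z/z$ is decreasing, it follows that $\alpha_k>2\beta_k$. Hence $g_k\ge s/2$ and $A\ge g_k(r_k-1)\ge sr_k/4$. This suffices because $\gamma e\le\pi^2$.

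*Case 2: some $t_i$ is negative, say $t_3$.* Put $\sigma=\alpha_1+\alpha_2$ and $\tau=\beta_1+\beta_2$. Then $\sigma+\tau<\pi$ and $f(\alpha_3,\beta_3)=-f(\sigma,\tau)$.

Let $\omega(z)=z/\sin z$, and use square brackets for divided differences. We can write $f(x,y)=(x-y)^2W(x,y)/y$, where

$$
W(x,y)=\omega(y)\int_0^1\cos\{zx+(1-z)y\}\,dz=1-\omega[x,y]\sin x. \tag{3}
$$

The second equality is the product rule for divided differences, applied to $\omega(z)\sin z=z$. We have $W(\sigma,\tau)\ge0$ because $\sigma+\tau<\pi$. Also, $(g_1+g_2)^2/\tau\le g_1^2/\beta_1+g_2^2/\beta_2$ by Cauchy–Schwarz. Therefore

$$
A\ge\sum_{i=1}^2\frac{g_i^2}{\beta_i}\{W(\alpha_i,\beta_i)-W(\sigma,\tau)\}. \tag{4}
$$

We bound the decrease of $W$ in each variable. The product formula $\omega(z)=\prod_{k\ge1}\{1-z^2/(k\pi)^2\}^{-1}$ shows that $1/\omega(z)\le1-z^2/\pi^2$ on $[0,\pi)$. It also shows that $\omega$ has nonnegative Taylor coefficients, so its divided differences are nondecreasing in each argument on $[0,\pi)$. Thus

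$$
\omega[\alpha_1,\beta_1,\tau]\ge\omega[0,0,\tau]=\frac{\omega(\tau)-1}{\tau^2}\ge\frac{\omega(\tau)}{\pi^2}.
$$

The second expression in (3) now gives

$$
W(\alpha_1,\beta_1)-W(\alpha_1,\tau)=\omega[\alpha_1,\beta_1,\tau]\,\beta_2\sin\alpha_1\ge\frac{\omega(\tau)}{\pi^2}\,\beta_2\sin\alpha_1 .
$$

Next, a nonnegative concave function $h$ on $[0,1]$ satisfies $h(z)\ge2\min(z,1-z)h(1/2)$, and hence $\int_0^1zh(z)\,dz\ge h(1/2)/4$. For $0\le x\le\sigma$, the first expression in (3) gives

$$
-\partial_xW(x,\tau)=\omega(\tau)\int_0^1z\sin\{zx+(1-z)\tau\}\,dz
\ge\frac{\omega(\tau)}4\sin\frac{x+\tau}2\ge\frac{\omega(\tau)(x+\tau)}{4\pi}.
$$

Integrating over $[\alpha_1,\sigma]$ and adding the previous bound, we obtain

$$
W(\alpha_1,\beta_1)-W(\sigma,\tau)\ge\frac{\omega(\tau)}{8\pi}\{\beta_2\sin\alpha_1+\alpha_2(\sigma+\tau)\}.
$$

The same inequality holds with the indices 1 and 2 exchanged. The expression in braces is at least $(\alpha_2+\beta_2)\sin\alpha_1$, and its exchanged version is at least $\beta_2\sin\alpha_1$. By (4),

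$$
A\ge\frac{\omega(\tau)\sin\alpha_1}{8\pi\beta_1}\,\big\{g_1^2(\alpha_2+\beta_2)+g_2^2\beta_1\big\}.
$$

The last factor is at least $s\gamma e/8$, as the following three cases show.

- If $|g_1|\ge\gamma/2$, its first term is at least $s\gamma^2/4$.
- If $|g_2|\ge\gamma/2$ and $\beta_1\ge s/2$, its second term is at least $s\gamma^2/8$.
- If $|g_2|\ge\gamma/2$ and $\beta_1<s/2$, then $g_1\ge s/2$ and $\alpha_2+\beta_2\ge\gamma/2$, so its first term is at least $s^2\gamma/8$.

By symmetry in the indices 1 and 2,

$$
A\ge\frac{s\gamma e}{64\pi}\,\omega(\tau)\max_{i=1,2}\frac{\sin\alpha_i}{\beta_i}.
$$

Finally, $r_i=\omega(\beta_i)\sin\alpha_i/\beta_i$ for $i=1,2$, and $r_3\le\omega(\tau)(\sin\alpha_1+\sin\alpha_2)/(\beta_1+\beta_2)$. Since $\omega$ is increasing, each $r_i$ is at most $\omega(\tau)\max_{j=1,2}\sin\alpha_j/\beta_j$. This proves (i).

**(ii)** Label the vertices so that $r_1\ge r_2\ge r_3$, and put $\kappa=s\gamma e/(64\pi)$. Part (i) gives $A\ge\kappa r_1$. With the triangles exchanged, it gives $A':=-\sum_ig_i/r_i\ge\kappa/r_3$. Using $\sum_ig_i=0$, we obtain

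$$
J_t=-t\sum_i\frac{g_i}{r_i+t}=\frac{t\,(tA+r_1r_2r_3A')}{\prod_i(r_i+t)}
\ge\frac{\kappa\,tr_1(t+r_2)}{\prod_i(r_i+t)}=\kappa\chi_t .\qquad∎
$$

### Proof of Theorem 1

Each listed condition implies equality of the kernels, by the invariance of angles under similarities or by (1). For the converse, write $r_{ij}=\|x_i-x_j\|/\|y_i-y_j\|$.

**(i)** Collecting terms by edges gives

$$
\sum_TJ_t(T)=n\sum_{i<j}\{\mathbf K(\mathbf x)_{ij}-\mathbf K(\mathbf y)_{ij}\}\frac{r_{ij}}{r_{ij}+t}. \tag{5}
$$

If the kernels agree, Lemma 1 forces $e(T)=0$ for every $T$. A triple that is noncollinear in either configuration has $s(T)>0$, and so $\gamma(T)=0$. Its three ratios are then equal.

Suppose that $\mathbf x$ is not collinear, and take distinct $i,j,k$. If $x_i,x_j,x_k$ are not collinear, then $r_{ij}=r_{ik}$. Otherwise, some $x_l$ lies off their line, and $r_{ij}=r_{il}=r_{ik}$. Thus all ratios agree. The same holds if $\mathbf y$ is not collinear. If both are collinear, (1) shows that the ranks agree up to reversal.

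**(ii)** Apply the same notation to the sequence $Z_1,Z_2,\ldots$, and put

$$
\Delta=\rho_X(X_1,X_2)-\rho_Y(Y_1,Y_2)=E(g_3^{12}\mid Z_1,Z_2).
$$

By exchangeability,

$$
E\,J_t(\{1,2,3\})=3\,E\Big(\Delta\,\frac{r_{12}}{r_{12}+t}\Big). \tag{6}
$$

If $\Delta=0$ almost surely, then almost surely $e(T)=0$ for all triples of the sequence.

Suppose that $X$ or $Y$ is not supported on a line. The corresponding sequence is almost surely not collinear, so the argument in (i) gives $r_{12}=r_{34}$ almost surely. These variables are independent, and hence equal a constant $t$. By continuity, $\|x-x'\|=t\|y-y'\|$ for all $(x,y)$ and $(x',y')$ in the support of $(X,Y)$. This support is therefore the graph of a map that multiplies distances by $1/t$. Such a map extends to a similarity between the affine hulls.

If both vectors are supported on lines, put $U=F(X)$ and $V=G(Y)$. By (1), $|U_1-U_2|=|V_1-V_2|$ almost surely. As above, $V$ is the image of $U$ under an isometry. Both are uniform on $[0,1]$, so $V=U$ almost surely or $V=1-U$ almost surely. ∎

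### Proof of Corollary 1

Define $\Phi(x)(a,u)=I(a^Tx\le u)-F_a(u)$ as an element of $L^2(dF_a(u)\,d\lambda(a))$, and put $k_X(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Define $k_Y$ in the same way. Fubini's theorem gives

$$
B(X,Y)=E\{k_X(X_1,X_2)\,k_Y(Y_1,Y_2)\}.
$$

For nonzero $v$ and $w$, the signs of $a^Tv$ and $a^Tw$ differ with $\lambda$-probability $\angle(v,w)/\pi$ (Escanciano, 2006). Hence

$$
\rho_X(x,x')=\pi\|\Phi(x)-\Phi(x')\|^2=\pi\{k_X(x,x)+k_X(x',x')-2k_X(x,x')\}. \tag{7}
$$

Since $X$ is atomless, $\rho_X$ is continuous by dominated convergence, and so are $\Phi$ and $k_X$. The angles of a triangle sum to $\pi$, so $E\rho_X(X_1,X_2)=\pi/3$. In particular, $B(X,X)>0$. The same facts hold for $Y$.

By Cauchy–Schwarz, the correlation equals one exactly when $k_X(X_1,X_2)=\kappa\,k_Y(Y_1,Y_2)$ almost surely for some $\kappa>0$. By continuity, this identity extends to all pairs of points in the support of $(X,Y)$, including the diagonal. Then (7) gives $\rho_X=\kappa\rho_Y$ on these pairs, and taking means gives $\kappa=1$.

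Conversely, $-2\pi k_X$ is the doubly centered version of $\rho_X$, so equality of the angular kernels implies equality of $k_X$ and $k_Y$. Theorem 1(ii) completes the proof. ∎

### Proof of Lemma 2

Write $a\approx b$ if $|a-b|\le C\eta$. Since $\eta\le\Gamma$, making such replacements in a product of two factors of size $O(\Gamma)$ changes the product by $O(\eta\Gamma)$. We use repeatedly that $\angle$ is a metric on directions and that $\angle(-v,w)=\pi-\angle(v,w)$.

Call a triple $T$ *active* if $\gamma(T)>\eta$. An active triple has $s(T)\le\eta$, so it has a vertex at which the angle is at most $\eta$ in both configurations. Fix one such vertex and call it the *apex*. Call the two edges that meet there the *legs*.

If $|g_k^{ij}|>\eta$, then $\{i,j,k\}$ is active and $ij$ is one of its legs. Consequently, $m_i^{jk}>\eta$ implies that $\{i,j,k\}$ is active with apex $i$.

*Case 1: two active triples have the same apex.* Label this apex 4. If $\mu>\eta$, we can and do choose it to be a vertex $i$ at which the maximum defining $\mu$ is attained.

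The directions of $x_j-x_4$, $j=1,2,3$, are all within $\eta$ of a unit vector $u$. Similarly, those of $y_j-y_4$ are within $\eta$ of a unit vector $u'$. Take the indices $1,2,3$ cyclically, and let $v_j$ and $v_j'$ be the unit directions of $x_{j+1}-x_j$ and $y_{j+1}-y_j$. Put $b_j=\angle(v_j,u)-\angle(v_j',u')$. Then

$$
g_{j+1}^{4,j}\approx b_j,\qquad g_j^{4,j+1}\approx-b_j,\qquad g_4^{j,j+1}\approx0 .
$$

Writing med for the median, it follows that

$$
Q=-(b_1b_2+b_2b_3+b_3b_1)+O(\eta\Gamma),\qquad \mu\le\operatorname{med}(|b_1|,|b_2|,|b_3|)+C\eta .
$$

It is therefore enough to find numbers $c_j\approx b_j$ such that

$$
-(c_1c_2+c_2c_3+c_3c_1)\ge\operatorname{med}(|c_1|,|c_2|,|c_3|)^2. \tag{8}
$$

Suppose first that $\{1,2,3\}$ is active, say with apex 2. Then $\angle(-v_1,v_2)\le\eta$ and $\angle(-v_1',v_2')\le\eta$, so $b_2\approx-b_1$. The choice $(c_1,c_2,c_3)=(b_1,-b_1,b_3)$ gives equality in (8).

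Suppose next that $\{1,2,3\}$ is not active, so its corresponding angles differ by at most $\eta$. Place both configurations in one Euclidean space of dimension at least two. Apply an orthogonal map to $\mathbf y$, and to $u'$, so that $v_1'=v_1$ and the two triangles are parallel to a common plane with the same orientation. Then $\angle(v_j,v_j')\le\eta$ for all $j$. We take

$$
c_j=h(v_j),\qquad h(v)=\angle(v,u)-\angle(v,u').
$$

Two of the $c_j$ are both nonnegative or both nonpositive. After permuting the $v_j$ and, if necessary, exchanging $u$ and $u'$, we may assume that $c_1\ge c_2\ge0$. These operations do not affect (8).

We claim that $-c_3\ge c_2$. Let $z$ be any unit vector with $\angle(z,u)\le c_2$. For $j=1,2$,

$$
\angle(v_j,z)\ge\angle(v_j,u)-c_2\ge\angle(v_j,u'),
$$

which means that $v_j^T(u'-z)\ge0$. The sides of a triangle sum to zero, so $v=-v_3$ is a positive linear combination of $v_1$ and $v_2$. Hence $v^T(u'-z)\ge0$, that is, $\angle(v,z)\ge\angle(v,u')$. Minimizing over $z$ gives

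$$
\max\{\angle(v,u)-c_2,\,0\}\ge\angle(v,u').
$$

If $v\ne u'$, this yields $h(v)\ge c_2$. If $v=u'$, then $h(v)=\angle(u,u')\ge c_2$ by the triangle inequality. Since $h(v)=-c_3$, the claim follows.

The median in (8) is now $\nu=\min(c_1,|c_3|)\ge c_2$. The left side of (8) equals

$$
(|c_3|-c_2)(c_1+c_2)+c_2^2\ \ge\ (\nu-c_2)(\nu+c_2)+c_2^2=\nu^2 .
$$

*Case 2: no two active triples have the same apex.* Then $\mu\le\eta$, so it suffices to prove that $Q\ge-C\eta\Gamma$. If no edge is a leg of two active triples, every term of $Q$ is at most $\eta\Gamma$ in absolute value, and we are done.

Otherwise, label the points so that $\{1,2,3\}$ has apex 1 and $\{1,2,4\}$ has apex 2. The directions of $x_3-x_1$ and $x_2-x_4$ are then within $\eta$ of that of $x_2-x_1$, and the same holds for $\mathbf y$. Put $P=g_1^{34}$, $R=g_2^{34}$ and $S=g_3^{14}$. These relations between directions give

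$$
g_1^{24}\approx P,\qquad g_2^{13}\approx R,\qquad g_4^{23}\approx S,\qquad g_1^{23}\approx0,\qquad g_2^{14}\approx0 .
$$

The differences in each triple sum to zero, so

$$
g_3^{12}\approx-R,\qquad g_4^{12}\approx-P,\qquad g_4^{13}=-P-S,\qquad g_3^{24}\approx-R-S .
$$

The edges 14 and 23 contribute $O(\eta\Gamma)$ to $Q$. Adding the contributions of the edges 12, 34, 13 and 24, we obtain

$$
Q=2PR-R(P+S)-P(R+S)+O(\eta\Gamma)=-g_1^{34}g_3^{14}-g_2^{34}g_4^{23}+O(\eta\Gamma).
$$

Each of the last two products involves two differences from a single triple. In every triple, the three differences sum to zero and one of them is at most $\eta$ in absolute value. The product of any two of them is therefore at most $\eta\Gamma$. Thus $Q\ge-C\eta\Gamma$. ∎

### Proof of Theorem 2

**(i)** Let $\varepsilon=E|\Delta|\le\pi$, with $\Delta$ as in (6). The symbols $e$, $\gamma$, $r_{\min}$ and $r_{\max}$ refer to the triple $(Z_1,Z_2,Z_3)$.

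*Step 1: a bound for $e$.* We have $s\gamma e\ge e^3$, and $\chi_t\ge1/4$ when $r_{\min}\le t\le r_{\max}$. Lemma 1 and (6) therefore give

$$
E\{e^3I(r_{\min}\le t\le r_{\max})\}\le C\varepsilon\qquad\text{for every }t>0. \tag{9}
$$

For an integer $N\ge1$, let $t_1,\ldots,t_{N-1}$ be the quantiles of $r_{12}$ at the levels $1/N,\ldots,(N-1)/N$. Their complement in $(0,\infty)$ consists of at most $N$ open intervals, each of probability at most $1/N$. If $[r_{\min},r_{\max}]$ contains no $t_j$, then $r_{12}$, $r_{13}$ and $r_{23}$ lie in the same interval.

Fix one such interval, and let $I_{ij}$ indicate that $r_{ij}$ lies in it. Two applications of Cauchy–Schwarz give the inequality of Loomis and Whitney (1949):

$$
\{E(I_{12}I_{13}I_{23})\}^2\le E(I_{12})\,E\big[\{E(I_{13}I_{23}\mid Z_1,Z_2)\}^2\big]\le\{E(I_{12})\}^3\le N^{-3}.
$$

Summing over the intervals, and summing (9) over the quantiles, yields $Ee^3\le C(N-1)\varepsilon+\pi^3N^{-1/2}$. Take $N=\lceil\varepsilon^{-2/3}\rceil$, or let $N\to\infty$ if $\varepsilon=0$. Then

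$$
Ee^3\le C\varepsilon^{1/3}. \tag{10}
$$

*Step 2: from $\mu$ to $\gamma$.* Let $M=E\gamma^{3/2}$, and define $\mu,\eta,\Gamma,Q$ from $Z_1,\ldots,Z_4$. The second largest absolute difference in a triple is at least $\gamma/2$, so

$$
\gamma\le2\max(m_1^{23},m_2^{13},m_3^{12}).
$$

Given $(Z_1,Z_2)$, the variables $m_1^{23}$ and $m_1^{24}$ are independent and identically distributed. By Jensen's inequality,

$$
\Pr(\mu>z)\ge \Pr(m_1^{23}>z,\ m_1^{24}>z)\ge \{\Pr(m_1^{23}>z)\}^2 .
$$

Cauchy–Schwarz now gives

$$
M\le C\int_0^\pi z^{1/2}\Pr(m_1^{23}>z)\,dz\le C\Big\{\int_0^\pi z\Pr(\mu>z)\,dz\Big\}^{1/2}\le C(E\mu^2)^{1/2}. \tag{11}
$$

*Step 3: conclusion.* Given $(Z_1,Z_2)$, the variables $g_3^{12}$ and $g_4^{12}$ are independent with mean $\Delta$. Hence $EQ=6E\Delta^2\le6\pi\varepsilon$. By Hölder's inequality and (10),

$$
E(\eta\Gamma)\le(4Ee^3)^{1/3}(4M)^{2/3}\le C\varepsilon^{1/9}M^{2/3}.
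$$

Taking expectations in Lemma 2 and using (11), we find that

$$
M^2\le C\varepsilon+C\varepsilon^{1/9}M^{2/3}.
$$

Thus $M\le C\max(\varepsilon^{1/2},\varepsilon^{1/12})\le C\varepsilon^{1/12}$. Since $E(g_3^{12})^2\le\pi^{1/2}M$, part (i) follows.

**(ii)** Let $H$ be uniform on $\{1,\ldots,n\}$, and let $U$ be independent of $H$ and uniform on $[0,1]$. Apply (i) to the atomless vectors $X=(x_H,\delta U)$ and $Y=(y_H,\delta U)$, and let $\delta\to0$.

If $H_1,H_2,H_3$ are distinct, the angle difference tends to $g_{H_3}^{H_1H_2}$. If exactly two coincide, the angles of both triangles tend to $\pi/2,\pi/2,0$ at corresponding vertices. If all three coincide, the triangles are congruent. By dominated convergence, the two expectations in (i) tend to $D_n$ and $\varepsilon_n$. ∎

### Proof of Theorem 3

Let $\Psi$ be the symmetric matrix with zero diagonal and entries $\psi_{ij}=(r_{ij}-t)/(r_{ij}+t)$. By the intermediate value theorem, we can choose $t>0$ so that its entries sum to zero. We must bound $\|\Psi\|_F$.

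Fix a triple $T$. We have $s\ge\theta$, so $s\gamma e\ge\theta^2\gamma^2/\pi$. Its angles in $\mathbf x$ lie in $[\theta,\pi-\theta]$, so $|\sin\beta_i/\sin\alpha_i-1|\le\gamma/\sin\theta$. By the law of sines, $1-r_{\min}/r_{\max}\le2\gamma/\sin\theta$. This bound extends by continuity to triples that are collinear in $\mathbf y$.

Let $o(T)$ be the difference between the largest and smallest $\psi_{ij}$ on the edges of $T$. Then

$$
o(T)=2\chi_t(1-r_{\min}/r_{\max})\le4\chi_t\gamma/\sin\theta .
$$

Since $\chi_t\le1$ and $\theta\le\pi/3$, Lemma 1 gives $J_t(T)\ge c\theta^4o(T)^2$. The entries of $\mathbf K(\mathbf x)-\mathbf K(\mathbf y)$ sum to zero, so (5) yields

$$
c\theta^4\sum_To(T)^2\le\frac n4\langle\mathbf K(\mathbf x)-\mathbf K(\mathbf y),\Psi\rangle\le\frac n4\|\mathbf K(\mathbf x)-\mathbf K(\mathbf y)\|_F\,\|\Psi\|_F . \tag{12}
$$

Put $S_i=\sum_j\psi_{ij}$. As $\sum_iS_i=0$, we have $\sum_{i\ne j}(S_i+S_j)^2=2(n-2)\sum_iS_i^2$. Applying Cauchy–Schwarz to the identity $\sum_iS_i^2=\frac12\sum_{i\ne j}\psi_{ij}(S_i+S_j)$ gives $\sum_iS_i^2\le(n-2)\|\Psi\|_F^2/2$. Consequently,

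$$
6\sum_To(T)^2\ge\sum_i\sum_{j,k\ne i}(\psi_{ij}-\psi_{ik})^2=2(n-1)\|\Psi\|_F^2-2\sum_iS_i^2\ge n\|\Psi\|_F^2 .
$$

Together with (12), this proves the theorem. ∎
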